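\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Entropy power inequality for sums of\\ non-identical Bernoulli random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Entropy Power Inequality (EPI), written with the discrete entropy, is known to hold for two
independent Binomial random variables with a common success probability once both variances exceed
an absolute constant. We ask how large the variances must be when each trial has its own success
probability, and show that no constant suffices. For two independent sums of at most $n$ independent
Bernoulli trials each, the threshold on the smaller variance is $n/(4\log n-4\log\log n+O(1))$.
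Correspondingly, if $\omega$ is the squared skewness of a trial whose variance is the average
variance per trial, then the number of trials needed to guarantee the EPI is of order
$(1+\omega)\e^{\omega/4}$. For identical trials, Sharma, Das and Muthukrishnan gave a threshold
linear in $\omega$. We also show that a constant variance does suffice for two Binomials with
different success probabilities.
\end{abstract}

\section{Introduction}

For independent integer-valued random variables $X$ and $Y$, the Entropy Power Inequality is the
statement
\begin{equation}
\label{epi}
\e^{2H(X+Y)}\geq \e^{2H(X)}+\e^{2H(Y)},
\end{equation}
where $H(\cdot)$ is the discrete entropy. Its counterpart for densities is the theorem of Shannon
and Stam \cite{shannon,stam}, but \eqref{epi} is already false for constants.

Harremo\"es and Vignat \cite{hv} proved \eqref{epi} for the Binomial pair $(B(m,1/2),B(n,1/2))$.
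Sharma, Das and Muthukrishnan \cite{sdm} proved it for $(B(m,p),B(n,p))$ when
\begin{equation}
\label{sdm}
m,n\geq 4.44\,\omega(p)+7,\qquad
\omega(p)\triangleq\frac{(2p-1)^2}{p(1-p)}=\frac{1}{p(1-p)}-4.
\end{equation}
Here $\omega(p)$ is the squared skewness of one trial. In particular, it is enough that both
variances be at least $4.44$.

Later work treats wider classes at the price of a weaker inequality. Tao \cite{tao} showed that
$H(X+X')\geq H(X)+\frac12\log 2-o(1)$ as $H(X)\to\infty$, where $X'$ is an independent copy of $X$,
and Wang \cite{wang} extended this to different summands. See also Refs. \cite{hat,nsj}. Madiman,
Melbourne and Roberto \cite{mmr} gave inequalities with a multiplicative loss for Bernoulli sums and
R\'enyi orders at least $2$. For log-concave summands, which include Bernoulli sums, Gavalakis
\cite{gav} and El Fartass, Gavalakis and Kontoyiannis \cite{egk} proved the logarithmic form of
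\eqref{epi} up to an error $O(\sigma^{-1}\log\sigma)$, where $\sigma^2=\Var(X+Y)$. These bounds do
not decide \eqref{epi} for Bernoulli sums of large variances, since the logarithms of its two sides
then differ by only $O(\sigma^{-2})$.

In this paper, we ask what becomes of the threshold \eqref{sdm} when the trials are independent but
not identical. We show that, for two sums of at most $n$ trials each, \eqref{epi} is guaranteed once
both variances exceed
\[
V_0(n)=\frac{n}{4\log n-4\log\log n+O(1)},
\]
and that this cannot be lowered. The variance thus has to be a fraction $(1+o(1))/\log n$ of its
largest possible value $n/4$. When the skewness is computed from the average variance per trial, the
linear threshold \eqref{sdm} becomes an exponential one.

The reason is a connection with numerical integration. If \eqref{epi} fails and the smaller variance
$V$ is large, then the success probabilities of that summand are the nodes of an almost exact
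quadrature rule on $[0,1]$ of degree proportional to $V$. This takes at least $4V\log V-O(V)$
trials. Conversely, $4V\log V+O(V)$ trials can imitate the discrete Gaussian distribution closely
enough to violate \eqref{epi}.

We then prove \eqref{epi} for two long sums of independent identically distributed (IID)
integer-valued random variables whose step distributions may differ, provided that each has span one
and a moment generating function finite near the origin. Lastly, we consider the case where only one
sum is long.

\section{EPI for Bernoulli sums}

A \emph{Bernoulli sum} $X$ with $n$ trials is a sum of independent random variables $B(1,p_i)$,
$1\leq i\leq n$, with $0<p_i<1$. We write $q=1-p$ and $q_i=1-p_i$, and let
\[
V\triangleq\Var X=\sum_{i=1}^np_iq_i,\qquad \omega(X)\triangleq\frac nV-4.
\]
Thus $\omega(X)=\omega(p)$, where $B(n,p)$ has the same variance as $X$. The two members of a pair
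are always independent. We wish to estimate the following two thresholds.
\begin{itemize}
\item $V_0(n)$ is the supremum of $\min\{\Var X,\Var Y\}$ over the pairs of Bernoulli sums, with at
most $n$ trials each, that violate \eqref{epi}.
\item For $w\geq0$, $n_0(w)$ is the least positive integer such that \eqref{epi} holds for all pairs
of Bernoulli sums that have at least $n_0(w)$ trials each and satisfy $\omega(X),\omega(Y)\leq w$.
\end{itemize}
Logarithms are natural, and $N(X)\triangleq\e^{2H(X)}/(2\pi\e)$.

Let $L\geq1$. We call an integer-valued $X$ with finite moments, variance $V>0$ and cumulants
$\kappa_k$ \emph{$L$-regular} if
\begin{equation}
\label{reg}
|\kappa_k|\leq k!\,L^{k-2}V\quad(k\geq3),\qquad
|\E\e^{\ii tX}|\leq\e^{-Vt^2/L}\quad(|t|\leq\pi).
\end{equation}
The first requirement is a form of the Statulevi\v{c}ius condition \cite{ss}. It implies that, for
complex $|\theta|<1/L$, $\E\e^{\theta X}$ exists and is the exponential of the cumulant series. A
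sum of independent $L$-regular random variables is $L$-regular.

Every Bernoulli sum is $5$-regular. Indeed, the second derivative of $\log(q+p\e^\theta)$ is
$pq\e^\theta/[1+p(\e^\theta-1)]^2$, whose modulus is at most $14pq$ for $|\theta|\leq1/2$. For one
trial, Cauchy's estimate gives $|\kappa_k|\leq14(k-2)!\,2^{k-2}pq\leq k!\,5^{k-2}pq$. Moreover,
$|q+p\e^{\ii t}|^2=1-4pq\sin^2(t/2)\leq\e^{-2pqt^2/5}$ for $|t|\leq\pi$.

Below, $c$ and $C$ are positive constants that may change from line to line. These constants, those
implied by $O(\cdot)$, and the meaning of ``large'' depend only on $L$. For Bernoulli sums we take
$L=5$, so they are absolute. Define
\[
Q(X)\triangleq\sum_{3\leq k\leq\delta V}\frac{\kappa_k^2}{k!\,V^{k-1}},\qquad
\delta\triangleq10^{-12}\e^{-12L}.
\]
For IID sums with a fixed step distribution, the first non-zero term of $Q$ gives the leading
correction in the entropy expansions of Knessl \cite{knessl} and, for densities, of Bobkov,
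Chistyakov and G\"otze \cite{bcg}. In our problem the number of vanishing cumulants can grow with
$V$, so we need the following uniform version.

\begin{theorem}
\label{expansion}
If $X$ is $L$-regular and its variance $V$ is large, then
\begin{equation}
\label{exp}
V-N(X)=\left[1+O(1/V)\right]Q(X)+O(\e^{-cV}).
\end{equation}
Moreover, $Q(X)=\kappa_3^2/(6V^2)+O(1/V)$.
\end{theorem}
\begin{proof}
See Appendix \ref{appA}.
\end{proof}

The relative error $O(1/V)$ is what allows the two variances in the next lemma to have an arbitrary
ratio.

\begin{lemma}
\label{deficit}
Let $X$ and $Y$ be independent and $L$-regular, with variances $V\leq W$. If $V$ is large, then
\[
N(X+Y)-N(X)-N(Y)\geq\tfrac14Q(X)-C\e^{-cV}.
\]
\end{lemma}
\begin{proof}
Let $T=V+W$ and let $\kappa_k'$ be the cumulants of $Y$. By the Cauchy--Schwarz inequality,
$(\kappa_k+\kappa_k')^2/T\leq\kappa_k^2/V+(\kappa_k')^2/W$, and hence
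\[
Q(X+Y)\leq\sum_{3\leq k\leq\delta T}\frac{\kappa_k^2}{k!\,VT^{k-2}}
+\sum_{3\leq k\leq\delta T}\frac{(\kappa_k')^2}{k!\,WT^{k-2}}.
\]
In the first sum, the terms with $k\leq\delta V$ contribute at most $(V/T)Q(X)$. By \eqref{reg} and
$k!\leq k^k$, each remaining term is at most $Vk^2(L^2k/T)^{k-2}\leq Vk^22^{2-k}$, so these terms
contribute $O(\e^{-cV})$. The second sum is treated in the same way. Therefore,
\[
Q(X+Y)\leq\frac VTQ(X)+\frac WTQ(Y)+C\e^{-cV}.
\]
Applying \eqref{exp} to $X$, $Y$ and $X+Y$, we get
\[
N(X+Y)-N(X)-N(Y)\geq\Big(\frac WT-\frac CV\Big)Q(X)+\Big(\frac VT-\frac CW\Big)Q(Y)-C\e^{-cV}.
\]
Since $W/T\geq1/2$ and $V/T\geq V/(2W)$, the two brackets are at least $1/4$ and $0$ respectively
for large $V$.
\end{proof}

To a Bernoulli sum $X$ we attach the probability measure
\[
\nu\triangleq\frac1V\sum_{i=1}^np_iq_i\,\delta_{p_i},
\]
where $\delta_p$ is the point mass at $p$. We now show that $Q(X)$ can be exponentially small only
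if $\nu$ is a very accurate quadrature rule.

\begin{lemma}
\label{quad}
Given $c_1>0$, there are $\gamma>0$ and $V_1$ with the following property. If $X$ is a Bernoulli sum
with $V\geq V_1$ and $Q(X)\leq\e^{-c_1V}$, then every polynomial $f$ of degree at most $\gamma V$
satisfies
\begin{equation}
\label{quadeq}
\Big|\int f\,d\nu-\int_0^1f(p)\,dp\Big|\leq\e^{-\gamma V}\max_{[0,1]}|f|.
\end{equation}
\end{lemma}
\begin{proof}
Constants in this proof may depend on $c_1$. Let $s=\e^\theta-1$ and
$\Delta_j=\int p^jd\nu-1/(j+1)$. The derivative of $\log(q+p\e^\theta)$ is $p+pqs/(1+ps)$, and
$\theta=\int_0^1s(1+ps)^{-1}dp$. Hence, for $|\theta|\leq1/10$,
\[
G(\theta)\triangleq\frac1V\sum_{k\geq3}\frac{\kappa_k\theta^{k-1}}{(k-1)!}
=\int\frac{s}{1+ps}\,d\nu-\theta=\sum_{j\geq0}(-1)^j\Delta_js^{j+1}.
\]
Fix $0<\rho\leq1/10$ with $\rho^2\leq c_1/2$. We use the Cauchy--Schwarz inequality for
$k\leq\delta V$ and \eqref{reg} for $k>\delta V$. For $|\theta|\leq\rho$, this gives
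\begin{align*}
|G(\theta)|&\leq\frac1V\Big[Q(X)\sum_{3\leq k\leq\delta V}\frac{k(V\rho^2)^{k-1}}{(k-1)!}\Big]^{1/2}
+\sum_{k>\delta V}k\,5^{k-2}\rho^{k-1}\\
&\leq\big[Q(X)\e^{V\rho^2}\big]^{1/2}+C\e^{-cV}=O(\e^{-cV}).
\end{align*}
Since $|s|\leq\rho/2$ implies $|\log(1+s)|\leq\rho$, Cauchy's estimate gives
$|\Delta_j|\leq C(2/\rho)^{j+1}\e^{-cV}$.

Let $f$ have degree $m$, with $|f|\leq1$ on $[0,1]$. The unit disc lies in the ellipse
$|z|+|z-1|\leq3$, on which Bernstein's growth inequality gives $|f|\leq(3+\sqrt8)^m\leq6^m$. The
coefficients of $f$ are therefore at most $6^m$ in modulus. The left side of \eqref{quadeq} is then
$O((12/\rho)^m\e^{-cV})$, and it remains to take $\gamma$ small.
\end{proof}

Let $d$ be the number of distinct values among the $p_i$. Let $\omega_{\max}$ and $\omega_{\rm av}$
be the maximum and the arithmetic mean of $\omega(p_1),\dots,\omega(p_n)$.

\begin{theorem}
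\label{suff}
There is an absolute constant $C_0$ with the following property. Let $X$ be a Bernoulli sum with $n$
trials and variance $V$ that satisfies at least one of
\[
\text{\rm(a)}\ V\geq C_0\e^{n/(4V)},\quad
\text{\rm(b)}\ V\geq C_0d,\quad
\text{\rm(c)}\ V\geq C_0\sqrt{1+\omega_{\max}},\quad
\text{\rm(d)}\ n\geq C_0(1+\omega_{\rm av}).
\]
Then the EPI holds for $(X,Y)$ for every Bernoulli sum $Y$ with $\Var Y\geq V$.
\end{theorem}
\begin{proof}
Suppose that the EPI fails for such a $Y$. It is enough to prove all four of
\begin{equation}
\label{four}
V=O(\e^{n/(4V)}),\quad V=O(d),\quad V^2=O(1+\omega_{\max}),\quad n=O(1+\omega_{\rm av}).
\end{equation}
If $V$ is bounded, the first three are trivial, and the fourth follows from
$n^2\leq V\sum_i(p_iq_i)^{-1}=Vn(\omega_{\rm av}+4)$. So let $V$ be large. By Lemma \ref{deficit},
$Q(X)\leq\e^{-c_1V}$ for an absolute $c_1>0$, and hence \eqref{quadeq} holds.

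Let $P_j$ be the Legendre polynomials on $[0,1]$, normalized by $P_j(0)=1$. We recall \cite{szego}
that $|P_j|\leq1$ on $[0,1]$, that $P_j(1-p)=(-1)^jP_j(p)$, that $\int_0^1P_j^2=1/(2j+1)$, and that
\begin{equation}
\label{cd}
\frac{P_{j-1}(p)-P_j(p)}{p}=\frac2j\sum_{i=0}^{j-1}(2i+1)P_i(p)
\end{equation}
by the Christoffel--Darboux formula. Expanding a real polynomial $g$ of degree at most $m$ in the
$P_j$ and using the Cauchy--Schwarz inequality, we have
\begin{equation}
\label{nik}
\max_{[0,1]}g^2\leq(m+1)^2\int_0^1g^2.
\end{equation}

Let $l=\lfloor\gamma V/8\rfloor$ and consider
\[
f(p)\triangleq\frac{1-P_l(p)^2}{pq}.
\]
This is a polynomial of degree $2l-2$, symmetric about $1/2$. Summing \eqref{cd} over
$1\leq j\leq l$ shows that $(1-P_l)/p$ is at most $l(l+1)$ on $[0,1]$, with equality at $0$, and that
its integral is $2\sum_{j\leq l}1/j$. It has degree $l-1$, so it is orthogonal to $P_l$. Using
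$1/(pq)=1/p+1/q$ and the symmetry, we get
\[
0\leq f\leq\min\Big\{\frac1{pq},\,4l(l+1)\Big\},\qquad f(0)=2l(l+1),\qquad
\int_0^1f=2\int_0^1(1+P_l)\frac{1-P_l}p=4\sum_{j=1}^l\frac1j.
\]
The first of these gives $\int_0^1f^2=O(l^2)$. The second, with \eqref{nik}, gives
$\int_0^1f^2\geq l^2$ and $\int_0^1f^4\geq l^6$. By \eqref{quadeq}, replacing $dp$ by $d\nu$ changes
the integrals of $f$, $f^2$, $f^4$ and $P_l^2$ by $O(\e^{-cV})$. We now prove the four bounds in
order.

First,
\[
\frac nV=\int\frac{d\nu}{pq}\geq\int f\,d\nu=4\log V+O(1).
\]

Second, let $g$ be the monic polynomial of degree $d$ that vanishes at all the $p_i$. Then
$\int g^2d\nu=0$. If $2d\leq\gamma V$, this contradicts \eqref{quadeq} and \eqref{nik}. Hence
$V=O(d)$.

Third, $f\leq\omega_{\max}+4$ on the support of $\nu$, and so
\[
l^6-1\leq\int f^4d\nu\leq(\omega_{\max}+4)^2\int f^2d\nu\leq Cl^2(\omega_{\max}+4)^2.
\]

Finally, let $I=\int(pq)^{-2}d\nu=n(\omega_{\rm av}+4)/V$. Since $I\geq\int f^2d\nu\geq l^2-1$, we
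have $\log V=O(\sqrt{I/V})$. Also $\int P_l^4d\nu\leq\int P_l^2d\nu=O(1/V)$. By the Cauchy--Schwarz
inequality,
\[
\frac nV=\int f\,d\nu+\int\frac{P_l^2}{pq}\,d\nu=O\big(\sqrt{I/V}\big).
\]
Squaring gives $n=O(\omega_{\rm av}+4)$.
\end{proof}

Taking $d=1$, we see that the EPI holds for $(B(m,p),B(n,p'))$, for any $p$ and $p'$, once both
variances are at least $C_0$.

We turn to the converse. For large $v$, let $Z$ be the discrete Gaussian random variable with
\[
P_Z(j)=\frac{\e^{-j^2/(2v)}}{\sqrt{2\pi v}\,\vartheta(v)}\quad(j\in\mathbb Z),\qquad
\vartheta(v)=1+2\sum_{j\geq1}\e^{-2\pi^2j^2v}.
\]
The normalization comes from the Poisson summation formula. Jacobi's triple product identity gives
\begin{equation}
\label{jacobi}
\E z^Z=\prod_{i\geq1}\big[1+t_i(z-1)\big]\big[1+t_i(z^{-1}-1)\big],\qquad
t_i\triangleq\frac1{1+\e^{(i-1/2)/v}}.
\end{equation}
This is the known representation of $Z$ as a difference of two infinite Bernoulli sums
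\cite{kemp,sv}. We have
\begin{equation}
\label{ratio}
\e^{1/(2v)}\leq t_i/t_{i+1}\leq\e^{1/v},\qquad\text{and hence}\qquad\sum_{j>i}t_j\leq2vt_i.
\end{equation}
The variable $Z$ violates the EPI only by an exponentially small amount, and truncating
\eqref{jacobi} to that accuracy would keep about $v^2$ trials. The next lemma allows us to stop much
earlier, by moving the trials that are kept. Let
\[
k=\lfloor10^{-4}v\rfloor,\quad\eta=\tfrac12\e^{-10^6},\quad
a=\min\{i:t_i\leq\eta\},\quad b=a+\lceil2v\log v\rceil.
\]
Since $\frac12\e^{-x}\leq(1+\e^x)^{-1}\leq\e^{-x}$ for $x\geq0$, we have, for large $v$,
\begin{equation}
\label{ab}
a=O(v),\qquad\frac\eta2\leq t_a\leq\eta,\qquad\frac1{4v^2}\leq\frac{t_b}{t_a}\leq\frac2{v^2}.
\end{equation}

\begin{lemma}
\label{compress}
For large $v$, there are $y_a,\dots,y_b\in[t_b,t_a]$, taking at most $k+2$ distinct values, such that
\begin{equation}
\label{power}
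\sum_{i=a}^by_i^j=\sum_{i=a}^\infty t_i^j,\qquad1\leq j\leq k.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{appB}.
\end{proof}

Bernoulli sums whose success probabilities have the same first few power sums are known to be close
in distribution \cite{dp}. We use this idea in the following proof.

\begin{theorem}
\label{counter}
For every large $v$, there is a Bernoulli sum $X$ with
\[
V=v+O(1),\qquad n=4v\log v+O(v),\qquad d=O(v),\qquad\omega_{\max}=O(v^2),
\]
such that the EPI fails for $X$ and an independent copy $X'$. Moreover,
$H(X)>\frac12\log(2\pi\e V)$.
\end{theorem}
\begin{proof}
Let $U$ and $U'$ be independent Bernoulli sums, each with the success probabilities
$t_1,\dots,t_{a-1},y_a,\dots,y_b$. Then $X=U+(b-U')$ is a Bernoulli sum with $2b$ trials and mean
$b$. The claims on $n$, $d$ and $\omega_{\max}$ follow from \eqref{ab} and Lemma \ref{compress}. By
\eqref{power} for $j=1,2$ and comparison with an integral,
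\[
V=\Var Z=2\sum_{i\geq1}t_i(1-t_i)=2v\int_0^\infty\frac{\e^x\,dx}{(1+\e^x)^2}+O(1)=v+O(1).
\]

For every $j\geq1$, each side of \eqref{power} is at most $(2v+1)\eta^j$, by the case $j=1$ and
\eqref{ratio}. Expanding the logarithms, we get for $|z|=1$ that
\[
\Big|\sum_{i=a}^b\log[1+y_i(z-1)]-\sum_{i\geq a}\log[1+t_i(z-1)]\Big|
\leq(2v+1)\sum_{j>k}(2\eta)^j=O(v\e^{-100v}).
\]
By \eqref{jacobi} and Fourier inversion, $P_X(b+j)-P_Z(j)=O(v\e^{-100v})$ uniformly in $j$. For
$|j|\leq b$, we use the bound $|x\log x-y\log y|\leq\sqrt{|x-y|}$, valid for $x,y\in[0,1]$ with
$|x-y|\leq1/2$. The values $|j|>b$ contribute at most $\sum_{|j|>b}\e^{-j^2/(4v)}$ to $H(Z)$. Hence,
\begin{equation}
\label{HX}
H(X)=H(Z)+O(\e^{-40v})=\frac12\log(2\pi v)+\log\vartheta(v)+\frac V{2v}+O(\e^{-40v}).
\end{equation}
The random variable $X+X'-2b$ has second moment $2V$. Its relative entropy with respect to the
discrete Gaussian of parameter $2v$ is non-negative, which means that
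\[
H(X+X')\leq\frac12\log(4\pi v)+\log\vartheta(2v)+\frac V{2v}.
\]
Since $2\pi^2<20$, subtraction gives
\[
H(X+X')-H(X)\leq\frac12\log2-(2+o(1))\e^{-2\pi^2v},
\]
so the EPI fails. The last claim follows from \eqref{HX} and $V/v\geq1+\log(V/v)$.
\end{proof}

The two thresholds are now determined by the main theorem of this section.

\begin{theorem}
\label{main}
As $n\to\infty$,
\[
V_0(n)=\frac{n}{4\log n-4\log\log n+O(1)}.
\]
There are absolute constants $c,C>0$ such that, for all $w\geq0$,
\[
c\,(1+w)\,\e^{w/4}\leq n_0(w)\leq C\,(1+w)\,\e^{w/4}.
\]
\end{theorem}
\begin{proof}
Let $V$ be the smaller variance in a pair that has at most $n$ trials each and violates the EPI. By
Theorem \ref{suff}(a), $n/V\geq4\log V-O(1)$. If $V\geq n/(4\log n)$, this gives
$n/V\geq4\log n-4\log\log n-O(1)$. Otherwise, the same bound is trivial.

For the other direction, choose $C$ so that the sum in Theorem \ref{counter} has at most
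$v(4\log v+C)$ trials, and put $v=n/(4\log n-4\log\log n+C)$. For large $n$ we have
$\log v\leq\log n-\log\log n$, so there are at most $n$ trials. Hence $V_0(n)\geq v-O(1)$, which
proves the first claim.

If $\omega(X)\leq w$ and $X$ has $n\geq C_0(w+4)\e^{1+w/4}$ trials, then
$V\geq n/(w+4)\geq C_0\e^{n/(4V)}$. Applying Theorem \ref{suff}(a) to the summand of smaller
variance gives the upper bound on $n_0(w)$. The lower bound is trivial for bounded $w$. For large
$w$, we take $v=\epsilon\,\e^{w/4}$ in Theorem \ref{counter}, with a small absolute $\epsilon>0$.
Then $\omega(X)=4\log v+O(1)\leq w$, and $X$ has $v(w+O(1))$ trials.
\end{proof}

\subsection{Upper bound for the entropy of a Bernoulli sum}

Every integer-valued $X$ of variance $V$ satisfies $H(X)\leq\frac12\log[2\pi\e(V+1/12)]$. By Theorem
\ref{counter}, a large variance alone does not allow the $1/12$ to be dropped for a Bernoulli sum.
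However, after enlarging $C_0$, each of the conditions (a)--(d) implies
\begin{equation}
\label{maxent}
H(X)<\frac12\log(2\pi\e V).
\end{equation}
Indeed, if $N(X)\geq V$ and $V$ is large, then \eqref{exp} gives $Q(X)\leq\e^{-cV}$. This is the only
consequence of the failure of the EPI that was used to prove \eqref{four}. The proof of Theorem
\ref{main} then shows that, among sums of at most $n$ trials, the variance threshold for
\eqref{maxent} is also $n/(4\log n-4\log\log n+O(1))$.

\section{EPI for two different sums of IID}

Let $X^{(m)}=X_1+\dots+X_m$ and $Y^{(n)}=Y_1+\dots+Y_n$ be independent sums of IID integer-valued
random variables. Ref. \cite{sdm} considers a common step distribution with finite moments. We allow
$X_1$ and $Y_1$ to have different distributions, but make a stronger assumption on the tails. We
assume throughout this section that each has a moment generating function finite near $0$, and that
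each has span one, i.e., the differences of its possible values generate $\mathbb Z$.

Both are then $L$-regular for some $L\geq5$. The first part of \eqref{reg} is Cauchy's estimate. The
second holds because the modulus of the characteristic function is less than $1$ for
$0<|t|\leq\pi$ and decreases quadratically at $0$.

\subsection{Asymptotic case}

\begin{theorem}
Under the above assumptions, there is an $m_0$, depending on the two step distributions, such that
the EPI holds for $(X^{(m)},Y^{(n)})$ for all $m,n\geq m_0$.
\end{theorem}
\begin{proof}
Since $X_1$ is not Gaussian, it has a non-zero cumulant of some order $k\geq3$. For large $m$, the
corresponding term of $Q(X^{(m)})$ is a positive multiple of $m^{3-k}$. This eventually dominates the
exponentially small term in Lemma \ref{deficit}. The same is true of $Y^{(n)}$, so the lemma gives
the EPI whichever sum has the smaller variance.
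\end{proof}

\subsection{Semi-asymptotic case}

Let $X$ be a fixed Bernoulli sum of variance $V$, independent of $Y^{(n)}$, and let $n\to\infty$. By
Theorem \ref{expansion}, $Q(Y^{(n)})$ and $Q(X+Y^{(n)})$ have the same finite limit, and therefore
\[
N(X+Y^{(n)})-N(X)-N(Y^{(n)})\longrightarrow V-N(X).
\]
So the EPI holds for large $n$ if $X$ satisfies \eqref{maxent}, which is the criterion found in Ref.
\cite{sdm} for a common step distribution. Each of (a)--(d) is thus sufficient. On the other hand,
the sum $X$ of Theorem \ref{counter} violates the EPI with $Y^{(n)}$ for all large $n$. This is so
even for $Y^{(n)}=B(n,1/2)$.

\section{Discussion and Conclusions}

\subsection{Sharpness of the four conditions}

Each condition in Theorem \ref{suff} is optimal up to the value of $C_0$. The sums in Theorem
\ref{counter} satisfy (a), (b) and (c) simultaneously, with a small positive constant in place of
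$C_0$.

For (d), take $p=1/(100n)$, so that $1+\omega(p)\leq200n$. The entropy of $B(2n,p)$ is at most that
of the geometric distribution on $\{0,1,\dots\}$ with mean $0.02$, which is less than
$\frac12\log2$. The right side of \eqref{epi} is always at least $2$, so the EPI fails for two copies
of $B(n,p)$.

Conditions (a) and (d) are two extensions of \eqref{sdm}. The threshold stays linear if the numbers
$\omega(p_i)$ are averaged with equal weights. It becomes exponential if they are averaged with the
weights $p_iq_i/V$, since that average is $\omega(X)$.

\subsection{Conclusions}

We have found the variance that guarantees the EPI for sums of at most $n$ independent Bernoulli
trials, including the leading constant and the second-order term. The absolute constants that come
from our proofs are very large, and we have made no attempt to optimize them. We do not know whether
$n/V_0(n)-4\log n+4\log\log n$ converges.

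\appendix

\section{Proof of Theorem \ref{expansion}}
\label{appA}

Let $\mu=\E X$, $\xi=(X-\mu)/\sqrt V$ and $K=\lfloor\delta V\rfloor$. Let $\varphi$ be the standard
Gaussian density, and let $\|\cdot\|_m$ be the norm of $L^m(\varphi\,dx)$. The orthonormal Hermite
polynomials $h_k$ are defined by $\e^{xz-z^2/2}=\sum_kh_k(x)z^k/\sqrt{k!}$.

\paragraph{Coefficients.}
Put $r_k=\kappa_k/\sqrt{k!\,V^k}$. For $|z|\leq\sqrt V/(2L)$, define
\[
R(z)\triangleq\sum_{k\geq3}\frac{r_kz^k}{\sqrt{k!}},\qquad
F(z)\triangleq\E\e^{z\xi-z^2/2}=\e^{R(z)}=1+\sum_{k\geq3}\frac{a_kz^k}{\sqrt{k!}}.
\]
By \eqref{reg}, $|R(z)|\leq2L|z|^3/\sqrt V$ in this disc. For $3\leq k\leq K$, the circle of radius
$\rho_k=(k\sqrt V)^{1/3}$ lies in the disc, and $|R|,|F|\leq\e^{2Lk}$ on it. Cauchy's estimate gives
\[
|a_k|,\,|r_k|\leq\sqrt{k!}\,\rho_k^{-k}\e^{2Lk}\leq(\e^{12L}k/V)^{k/6},
\]
and $(\e^{12L}k/V)^{1/6}\leq1/100$ by the choice of $\delta$. We use this for $k\geq6$. For
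$k=3,4,5$, we use $a_k=r_k=O(V^{1-k/2})$. Thus
\begin{equation}
\label{coef}
a_3=r_3=O(V^{-1/2}),\qquad|a_k|+|r_k|=O(k\,100^{-k}/V)\quad(4\leq k\leq K).
\end{equation}
Let $A=(\sum_{k=3}^Ka_k^2)^{1/2}$ and $S=(\sum_{k=3}^Kr_k^2)^{1/2}$, so that $Q(X)=VS^2$. The second
claim of the theorem follows from \eqref{coef}, as does $S^2=O(1/V)$.

Comparing coefficients in $F'=R'F$, we have for $6\leq k\leq K$ that
\[
|a_k-r_k|=\bigg|\sum_{j=3}^{k-3}\frac jk\binom kj^{1/2}r_ja_{k-j}\bigg|\leq2^{k/2}AS.
\]
Hence $|A^2-S^2|\leq AS\sum_{k=6}^K2^{k/2}(|a_k|+|r_k|)=O(AS/V)$, and so
\begin{equation}
\label{AS}
A=[1+O(1/V)]\,S.
\end{equation}

\paragraph{Moments of the correction.}
Let $u=\sum_{k=3}^Ka_kh_k$. Cauchy's estimate for the generating function of the $h_k$, on the circle
of radius $\sqrt k/3$, gives for complex $z$ that
\[
|h_k(z)|\leq3^k\exp\Big(\frac{|z|\sqrt k}3+\frac k{18}\Big)
\leq3^k\e^{k/2}\e^{|z|^2/16}\leq5^k\e^{|z|^2/16}.
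\]
In particular, $\|h_k\|_4\leq2\cdot5^k$. By \eqref{coef}, we also have $|u(z)|\leq\e^{|z|^2/16}$ for
large $V$. We claim that
\begin{equation}
\label{mom}
\int u\varphi=0,\quad\int u^2\varphi=A^2,\quad\int u^3\varphi=O(A^2/V),\quad\int u^4\varphi=O(A^2/V).
\end{equation}
The first two follow from orthonormality. For the fourth,
\[
\|u\|_4\leq2A^{1/2}\sum_{k=3}^K5^k|a_k|^{1/2}=O(A^{1/2}V^{-1/4}).
\]
For the third, we expand $u^3$ and note that $\int h_3^3\varphi=0$ by parity. There are at most
$3k^2$ triples of indices whose largest index is $k\geq4$. For $i,j\leq k$, we have
$|a_ia_j|\leq A^2$ and $|\int h_ih_jh_k\varphi|\leq\|h_i\|_4\|h_j\|_4\leq4\cdot25^k$. The total is at
most $12A^2\sum_{k=4}^Kk^225^k|a_k|=O(A^2/V)$.

Let $x_j=(j-\mu)/\sqrt V$ and $g_j=\varphi(x_j)/\sqrt V$. For $0\leq m\leq4$, the entire function
$u^m\varphi$ has modulus at most $\e^{-x^2/4+3y^2/4}$ at $x+\ii y$. Shifting the line of integration
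by $2|t|/3$ shows that its Fourier transform at $t$ is $O(\e^{-t^2/3})$. The Poisson summation
formula therefore gives
\begin{equation}
\label{poisson}
\sum_{j\in\mathbb Z}g_ju(x_j)^m=\int u^m\varphi+O(\e^{-cV}),\qquad0\leq m\leq4.
\end{equation}

\paragraph{Local approximation.}
Let $F_K$ be the Taylor polynomial of $F$ of degree $K$. Since
$\int\e^{\ii tx}h_k(x)\varphi(x)\,dx=(\ii t)^k\e^{-t^2/2}/\sqrt{k!}$, Fourier inversion gives
\begin{align*}
P_X(j)&=\frac1{2\pi\sqrt V}\int_{|t|\leq\pi\sqrt V}\e^{-\ii tx_j}\,\E\e^{\ii t\xi}\,dt,\\
g_j[1+u(x_j)]&=\frac1{2\pi\sqrt V}\int_{\mathbb R}\e^{-\ii tx_j}\e^{-t^2/2}F_K(\ii t)\,dt.
\end{align*}
Let $\tau=\e^{-2L-1}\rho_K$, which is at least $c\sqrt V$. For $|t|\leq\tau$, we have
$\E\e^{\ii t\xi}=\e^{-t^2/2}F(\ii t)$, and Cauchy's estimate on the circle of radius $\rho_K$ gives
\[
|F(\ii t)-F_K(\ii t)|\leq\e^{2LK}\sum_{k>K}\e^{-(2L+1)k}\leq\e^{-K}.
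\]
For $|t|>\tau$, the first integrand is at most $\e^{-t^2/L}$ in modulus by \eqref{reg}. The second is
$O(\e^{-t^2/4})$, because $|F_K(\ii t)|\leq(1+\sum_{k=3}^K2^ka_k^2)^{1/2}\e^{t^2/4}$ by the
Cauchy--Schwarz inequality. Hence, there is a $c_2>0$ such that, uniformly in $j$,
\begin{equation}
\label{local}
P_X(j)=g_j[1+u(x_j)]+O(\e^{-c_2V}).
\end{equation}

\paragraph{The entropy.}
We have
\[
D\triangleq\frac12\log(2\pi\e V)-H(X)=\sum_jP_X(j)\log\frac{P_X(j)}{g_j}.
\]
Let $J=\{j:x_j^2\leq c_2V\}$. For real $|\theta|\leq1/(2L)$, \eqref{reg} gives
$\log\E\e^{\theta(X-\mu)}\leq2V\theta^2$. If $j\notin J$, then $|j-\mu|>\sqrt{c_2}\,V$, and the
Chernoff bound with $|\theta|=\min\{1/(2L),\sqrt{c_2}/4\}$ gives
$P_X(j)\leq\e^{-|\theta||j-\mu|/2}$. Since $x|\log x|\leq\sqrt x$ on $[0,1]$ and
$|\log g_j|=\frac12[x_j^2+\log(2\pi V)]$, the indices outside $J$ contribute $O(\e^{-cV})$ to $D$.
They also contribute $O(\e^{-cV})$ to the sum in \eqref{poisson}, whose terms are at most
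$V^{-1/2}\e^{-x_j^2/4}$ in modulus.

For $j\in J$, write $P_X(j)=g_j(1+w_j)$. Here $g_j\geq\e^{-c_2V/2}/\sqrt{2\pi V}$, so \eqref{local}
gives $w_j=u(x_j)+O(\e^{-cV})$. As $\sum_jg_j(1+|u(x_j)|)^3=O(1)$, it follows from \eqref{poisson}
that
\[
\sum_{j\in J}g_jw_j^m=\int u^m\varphi+O(\e^{-cV}),\qquad1\leq m\leq4.
\]
Uniformly over all $w\geq-1$, we have $(1+w)\log(1+w)=w+w^2/2-w^3/6+O(w^4)$. Together with
\eqref{mom} and \eqref{AS}, this yields
\[
2D=[1+O(1/V)]\,S^2+O(\e^{-cV}).
\]
In particular, $D=O(1/V)$. Hence $V-N(X)=V(1-\e^{-2D})=2VD\,[1+O(1/V)]$, which proves \eqref{exp}.
\qed

\section{Proof of Lemma \ref{compress}}
\label{appB}

We combine a gradient flow with a fixed point theorem, following the method that Bondarenko,
Radchenko and Viazovska used for spherical designs \cite{brv}. Two classical inequalities are needed.
By Chebyshev's inequality, a polynomial of degree at most $m$ that is bounded by $M$ on $[-1,1]$ is
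bounded by $MT_m(|x|)$ at real $|x|\geq1$, where $T_m(\cosh y)=\cosh my$. By Bernstein's inequality,
a trigonometric polynomial of degree at most $m$ that is bounded by $M$ has derivative bounded by
$mM$.

Let $x_i=(t_i-t_b)/(t_a-t_b)$ and $\beta=t_b/(t_a-t_b)$. Then $x_a=1$, $x_b=0$, and $x_i+\beta$ is
proportional to $t_i$. By \eqref{ratio} and \eqref{ab},
\begin{equation}
\label{gaps}
\beta\leq\frac4{v^2},\qquad\sum_{i>b}(x_i+\beta)\leq2v\beta,\qquad
x_i-x_{i+1}\leq\frac{2(x_{i+1}+\beta)}v.
\end{equation}
Let $\mathcal P$ be the space of real polynomials of degree at most $k$ that vanish at $-\beta$. For
$f\in\mathcal P$ and $a\leq i\leq b$, let $x_i(s,f)$ be the solution at time $s\geq0$ of
\[
\dot x=x(1-x)f'(x),\qquad x(0)=x_i.
\]
It stays in $[0,1]$ and depends continuously on $f$, and $f$ is non-decreasing along it. Define
\[
\Psi_s(f)\triangleq\sum_{i=a}^b\big[f(x_i(s,f))-f(x_i)\big]-\sum_{i>b}f(x_i).
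\]
We first show that $\lim_{s\to\infty}\Psi_s(f)>0$ for every non-zero $f\in\mathcal P$.

Let $g(x)=f'(x)(1-x)^{7k}$. Its degree is at most $m\triangleq8k\leq v/1000$. Let
$M=\max_{[0,1]}|g|>0$ be attained at $\alpha$. On $[0,1/4]$ we have $|f'|\leq(4/3)^{7k}M$. Since
$T_k(7)\leq14^k$, Chebyshev's inequality gives $|f'|\leq14^k(4/3)^{7k}M$ on $[0,1]$. On $[1/2,1]$,
therefore, $|g|\leq[14(2/3)^7]^kM<M$. Hence $\alpha<1/2$.

Write $\alpha=\sin^2(\phi_0/2)$ with $0\leq\phi_0<\pi/2$, and let
$\alpha'=\sin^2(\phi_0/2+1/(4m))$. Bernstein's inequality for $\phi\mapsto g(\sin^2(\phi/2))$ shows
that
\[
|f'|\geq|g|\geq M/2\qquad\text{on }[\alpha,\alpha'].
\]
We have $\sqrt{\alpha'}-\sqrt\alpha\geq1/(8m)$. It follows that $\alpha'\geq1/(64m^2)\geq\beta$, and
that the length $\ell=\alpha'-\alpha$ is at least $\sqrt{\alpha'}/(8m)$.

By \eqref{gaps}, every gap $[x_{i+1},x_i]$ that meets $[\alpha,\alpha']$ has length at most
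$\Delta\triangleq4\alpha'/v$, and $\ell/\Delta\geq v/(32m)>3$. The closed middle third of
$[\alpha,\alpha']$ thus contains at least $\lfloor\ell/(3\Delta)\rfloor\geq\ell/(6\Delta)$ of the
points $x_i$. The vector field has no zero in $(\alpha,\alpha')$, so the trajectory of each such
point passes through, or tends to, the end of this interval at which $f$ is larger. Along the way,
$f$ increases by at least $M\ell/6$. The limit of the first sum in $\Psi_s(f)$ is therefore at least
\[
\frac{M\ell^2}{36\Delta}\geq\frac{Mv}{9216\,m^2}>\frac{100M}v.
\]
On $[-\beta,0]$, we have $|f'|\leq|g|\leq MT_m(1+2\beta)\leq M\cosh(2m\sqrt\beta)\leq2M$. Since
$f(-\beta)=0$, \eqref{gaps} gives
\[
\Big|\sum_{i>b}f(x_i)\Big|\leq4Mv\beta\leq\frac{16M}v.
\]
This proves that the limit is positive.

Fix an inner product on $\mathcal P$. The open sets $\{\Psi_s>0\}$ increase with $s$ and cover the
unit sphere. By compactness, there is one $s$ for which $\Psi_s>0$ on the whole sphere. Define a
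continuous map $\Phi:\mathcal P\to\mathcal P$ by
\[
\langle\Phi(f),\psi\rangle=\sum_{i=a}^b\psi(x_i(s,f))-\sum_{i\geq a}\psi(x_i),\qquad\psi\in\mathcal P.
\]
On the unit sphere, $\langle\Phi(f),f\rangle=\Psi_s(f)>0$. Hence $\Phi$ has a zero $f_0$ in the unit
ball. Otherwise, $-\Phi/\|\Phi\|$ would be a continuous self-map of the ball without a fixed point,
contrary to Brouwer's theorem. Taking $\psi(x)=(x+\beta)^j$ for $1\leq j\leq k$, we see that the
numbers $y_i=t_b+(t_a-t_b)\,x_i(s,f_0)$ satisfy \eqref{power}.

It remains to limit the number of distinct values, for which we use a standard extremal argument
(compare Ref. \cite{dks}). The solutions of \eqref{power} in $[t_b,t_a]^{b-a+1}$ form a non-empty
compact set. Choose one that maximizes $\sum_iy_i^{k+1}$, and suppose that $k+1$ of its coordinates
are distinct and lie in $(t_b,t_a)$. The Jacobian of the first $k+1$ power sums with respect to these
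coordinates is $(k+1)!$ times a non-zero Vandermonde determinant. By the inverse function theorem, we
could increase the last power sum while keeping the first $k$ fixed, which is a contradiction. So
there are at most $k$ interior values, and at most $k+2$ values in all. \qed

\end{document}
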